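# Ghosts at Finite Width: The Optimal Discretization Exponent for Null Measures of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ghost of a depth-two network is a nonzero parameter measure whose output vanishes. Sonoda, Ishikawa and Ikeda showed that every ghost is a weak limit of normalized width-$N$ networks with output $O(N^{-1/2})$. We determine how far this exponent can be raised on the unit ball. If the activation belongs to their weighted Sobolev class $\mathcal A_{s,t}$, every ghost has a discretization with output $o(N^{-1/2-s})$, in every input dimension. Conversely, for each $\alpha>0$ we construct one activation, with Sobolev regularity of every order below $\alpha$, for which *every* discretization of bounded feature energy, of *every* nontrivial ghost, has output at least $cN^{-1/2}(N\log^4N)^{-\alpha}$. No separation of the neurons is assumed. Thus $1/2+s$ is the optimal exponent. The lower bound rests on a restricted isometry estimate for affine copies of white noise.

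## 1 Introduction

We first state the discretization problem, then describe the calculation behind the lower bound and compare the results with earlier work.

### 1.1 Discretization Problem and Scope

Let $\nu$ be the uniform probability measure on the unit ball $B\subset\mathbb R^m$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. An *activation* is a continuous, nonpolynomial function $\sigma:\mathbb R\to\mathbb R$ of at most polynomial growth. Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\mathcal A_{s,t}=\langle\cdot\rangle^tH^s(\mathbb R)$ for $s,t\ge0$.

For $\theta=(a,b)\in\Theta=\mathbb R^m\times\mathbb R$, put $\Phi_\theta(x)=\sigma(a\cdot x-b)$. The output, feature energy and moments of a finite complex measure $\mu$ on $\Theta$ are
$$
S[\mu]=\int\Phi_\theta\,d\mu,\qquad E(\mu)=\int\|\Phi_\theta\|^2\,d|\mu|,\qquad M_q(\mu)=\int\langle a\rangle^q\,d|\mu|.
$$

**Definition 1 (Null measures and discretizations).** A *null measure* satisfies $\|\mu\|_{\rm TV}=1$, $E(\mu)<\infty$ and $S[\mu]=0$ in $L^2(\nu)$. It is *nontrivial* if it is not carried by the constant neurons $\{a=0\}$. A *discretization* of $\mu$ is a sequence of measures $\mu_N$, each with at most $N$ atoms, such that
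$$
\|\mu_N\|_{\rm TV}=1,\qquad \mu_N\overset{*}{\rightharpoonup}\mu,\qquad \sup_NE(\mu_N)<\infty .
$$

Sonoda, Ishikawa and Ikeda (2026, Theorem 23) sample from $|\mu|$ and obtain the root-mean-square output $E(\mu)^{1/2}N^{-1/2}$. By the strong law, their samples almost surely form a discretization in this sense. Their Corollary 24 provides nontrivial null measures with Schwartz densities. We ask for the best rate that any discretization can achieve.

The energy condition is automatic for bounded activations. For unbounded ones it excludes degenerate limits. For ReLU, for example, $\delta_\theta-T^{-1}\delta_{T\theta}$ has zero output but tends to $\delta_\theta$ as $T\to\infty$.

### 1.2 Whitening Method for the Lower Bound

The following calculation is formal. Proposition 9 is its rigorous version.

> **Whitening method.** Let $m=1$, and suppose that the derivative of $\sigma$ of order $r=\alpha+1/2$ is white noise $W$. Differentiate a width-$N$ network $r$ times and blur it at scale $1/\Omega$. The result has the form $KW(x)=\int K(x,z)W(z)\,dz$, where $K$ lives on $N$ strips around the lines $z=a_jx-b_j$.
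>
> These strips have total area about $N/\Omega$. A nonzero limiting measure forces them to carry mass of order one, so $\|K\|_2\gtrsim\sqrt{\Omega/N}$. For a network chosen independently of $W$, we expect
> $$\Omega^r\|S[\mu_N]\|\gtrsim\|KW\|_2\approx\|K\|_2\gtrsim\sqrt{\Omega/N}.$$
> A network adapted to $W$ can violate the middle comparison, as the existence of ghosts shows. We prove that, up to constants, adaptation gains only an additive term $\log^2\Omega$. Taking $\Omega\approx N\log^4N$ then gives the bound.

### 1.3 Related Work and Context

**Finite approximation.** The rate $N^{-1/2}$ comes from the Maurey–Jones–Barron argument (Barron, 1993). Makovoz (1996) improved it by a dimension-dependent power. For ReLU$^k$ and general parameter measures, the sharp exponent is $1/2+s/m$, where $s=k+1/2$ is the critical Sobolev order of the activation (Siegel and Xu, 2024). Siegel and Xu (2022) obtain the dimension-free exponent $k+1$, up to a logarithm, for very smooth targets, and show that it is optimal. This is the closest precedent for our exponent. It concerns spline activations and does not prescribe the limit of the parameter measures.

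**Null spaces on bounded domains.** A measure can be null on a ball without being null on $\mathbb R^m$; see Domingo-Enrich and Mroueh (2022) for ReLU. Our upper bound includes such measures. It uses the orthogonality of ridge polynomials on the ball (Logan and Shepp, 1975; Petrushev, 1998).

**Identifiability.** Sussmann (1992) and Vlačić and Bölcskei (2021) study when finite networks agree exactly. Bi and Deng (2026) estimate condition numbers for prescribed hidden parameters. Our lower bound is uniform over all configurations of hidden parameters, including colliding ones.

**Tools.** Lemma 2 combines vertex rounding in the manner of Beck and Fiala (1981) with exact integration on a subspace, as in the kernel quadrature of Hayakawa, Oberhauser and Lyons (2022). Lemma 3 follows the method of Krahmer, Mendelson and Rauhut (2014), who treated translates and time–frequency shifts of a random vector. The use of Maurey's covering argument for restricted isometries goes back to Rudelson and Vershynin (2008). We claim no novelty for these two tools.

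### 1.4 Contributions and Organization

Section 2 states the two abstract tools. Section 3 proves the dimension-free upper bound (Theorem 6). Section 4 constructs the activation and proves the lower bound (Theorem 10). Section 5 deduces the optimal exponent and a threshold for stable identifiability, and Section 6 records the limits of these results. The longer proofs are in the appendices.

## 2 Abstract Thinning and Random Embedding

Neither statement in this section refers to networks. The first retains square-root cancellation while imposing exact linear constraints.

**Lemma 2 (Thinning).** Let $P$ be a finite positive measure, $H$ a separable Hilbert space, $F\in L^1(P;\mathbb R^d)$ and $R\in L^1(P;H)$. There is a positive measure $P'$ with at most $4(d+1)$ atoms such that
$$
\int F\,dP'=\int F\,dP,\qquad \Big\|\int R\,d(P'-P)\Big\|_H\le\frac{30}{\sqrt{d+1}}\int\|R\|_H\,dP .
$$

*Proof.* See Appendix A.1. We repeatedly halve the support by moving to a vertex of a polytope. ∎

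The second shows that one Gaussian vector detects the Hilbert–Schmidt norm throughout a convex set of matrices.

**Lemma 3 (Random embedding).** Let $n\ge2$, let $A_1,\dots,A_n$ be real $n\times n$ matrices of operator norm at most one, and let $g$ be standard Gaussian in $\mathbb R^n$. With probability at least $1-2e^{-c\log^4n}$, every $A\in\operatorname{conv}\{\pm A_i\}$ satisfies
$$
\|A\|_{\rm HS}\le2|Ag|+C\log^2n .
$$
The constants $c,C>0$ are absolute.

*Proof.* See Appendix A.2. ∎

## 3 Neural-Network Specialization: A Dimension-Free Upper Bound

We replace a null measure by a nearby measure that has exactly zero output and uses finitely many directions. The remaining problem is one-dimensional.

Fix an activation $\sigma\in\mathcal A_{s,t}$, a null measure $\mu$, and $q\ge0$ with $M_q(\mu)<\infty$. The choice $q=0$ is always available. Put
$$
V(\theta)=1+\|\Phi_\theta\|^2+\langle a\rangle^q,\qquad h(\theta)=\|\sigma(|a|\,\cdot-b)\|_{H^s(-1,1)} .
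$$
Choose a dense sequence $(\varphi_i)_{i\ge1}$ in the unit ball of $C_0(\Theta)$, and define
$$
\Delta(\lambda,\mu)=\sum_i2^{-i}\Big|\int\varphi_i\,d(\lambda-\mu)\Big|+\Big(\int V\,d|\lambda|-\int V\,d|\mu|\Big)_+ .
$$
This quantity satisfies the triangle inequality and is at most $2\int V\,d|\lambda-\mu|$. If $\Delta(\lambda_n,\mu)\to0$, then $\lambda_n\overset{*}{\rightharpoonup}\mu$. The total variation, $E$ and $M_q$ also converge, because each is lower semicontinuous and $\Delta$ bounds their sum from above.

Call $\mu'$ *finitely directed* if it is carried by finitely many planes $\mathbb Re_l\times\mathbb R$ and $\int V^p(1+h)\,d|\mu'|<\infty$ for every $p$.

**Proposition 4 (Reduction to finitely many directions).** For every $\varepsilon>0$ there is a finitely directed $\mu'$ with $S[\mu']=0$ and $\Delta(\mu',\mu)<\varepsilon$.

*Proof.* See Appendix B.1. We sample and smooth the neurons, correct their profiles to polynomials, and cancel the remaining polynomial. ∎

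**Proposition 5 (Discretization on finitely many planes).** If $\mu'$ is finitely directed, there are measures $\lambda_k=\sum_jc_j\delta_{\theta_j}$ with
$$
\sum_jV(\theta_j)=O(k),\qquad \Delta(\lambda_k,\mu')\to0,\qquad \|S[\lambda_k-\mu']\|=o(k^{-1/2-s}).
$$

*Proof.* See Appendix B.2. Lemma 2 is applied with exactness on ridge polynomials. ∎

**Theorem 6 (Upper bound).** Let $\sigma\in\mathcal A_{s,t}$ be an activation and let $m\ge1$. Every null measure $\mu$ has a discretization of the form
$$
\mu_N=\frac1N\sum_{j=1}^Nu_j\delta_{\theta_j},\qquad u_j\in\mathbb C,\quad|u_j|=1,
$$
such that $E(\mu_N)\to E(\mu)$ and
$$
\|S[\mu_N]\|=o(N^{-1/2-s}).
$$
Given $q$ with $M_q(\mu)<\infty$, we may also require $M_q(\mu_N)\to M_q(\mu)$.

*Proof.* See Appendix B.3. We diagonalize the two propositions and split the output weights. ∎

This is the same equal-modulus form as in the sampling theorem. Tanh, softplus and GELU lie in $\mathcal A_{s,2}$ for every $s$, so for them every polynomial rate is attainable.

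## 4 Neural-Network Specialization: A Lower Bound for Every Null Measure

We now construct an activation for which no nontrivial null measure has a better exponent.

### 4.1 The Activation

Fix $\alpha>0$ and put $r=\alpha+1/2$. The notation $p(D)$ means the Fourier multiplier with symbol $p$.

**Definition 7 (Integrated white noise).** Let $W=\sum_{j\ge0}g_jH_j$, where the $H_j$ are the orthonormal Hermite functions and the $g_j$ are independent standard Gaussians. Let $\chi(z)=e^{-z^2}$. Let $p_0\in C_c^\infty(\mathbb R)$ be real, even and equal to one near zero. Set
$$
\sigma_\alpha=|D|^{-r}(1-p_0(D))(\chi W),\qquad w=p_0(D)(\chi W),
$$
so that $|D|^r\sigma_\alpha=\chi W-w$.

**Lemma 8 (Regularity).** Almost surely, $w\in L^2(\mathbb R)$, and $\sigma_\alpha$ is a bounded, uniformly Hölder activation that lies in $H^s(\mathbb R)$ for every $s<\alpha$.

*Proof.* For real $J\in L^2$, the variable $(J*(\chi W))(z)$ is centered Gaussian with variance $(J^2*\chi^2)(z)$. This variance is bounded and integrable in $z$. Hence $\mathbb E\|J*(\chi W)\|_p^p<\infty$ for $2\le p<\infty$. This applies to $w$ and to $\langle D\rangle^s\sigma_\alpha$ for $s<\alpha$, because the corresponding symbols are square-integrable. Take $p=2$ for the Sobolev claim, and use Sobolev embedding with large $p$ for boundedness and Hölder continuity. Finally, $\sigma_\alpha$ is almost surely a nonzero $L^2$ function, so it is not a polynomial. ∎

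### 4.2 Stability and the Lower Bound

For $m=1$ we test parameter measures against the functions
$$
\Psi(a,b)=\psi(a)|a|^r\int\eta(x,ax-b)\,dx, \tag{1}
$$
where $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\eta\in C_c^\infty((-\tfrac14,\tfrac14)\times\mathbb R)$.

**Proposition 9 (Stability without separation).** Let $m=1$ and $\sigma=\sigma_\alpha$. Almost surely, for each $\Psi$ of the form (1) there are $C,\Omega_0$ such that
$$
\Big|\int\Psi\,d\mu\Big|\le C\sqrt{\frac N\Omega}\Big(\Omega^r\|S[\mu]-f\|+\|f\|_{C^{\lceil r\rceil}}+M_\alpha(\mu)\log^2\Omega\Big). \tag{2}
$$
This holds for all dyadic $\Omega\ge\Omega_0$, all $N\ge1$, all measures $\mu$ with at most $N$ atoms, and all $f\in C^{\lceil r\rceil}[-1,1]$.

*Proof.* See Appendix C.1, which justifies the three comparisons of Section 1.2 in turn. ∎

From now on, $\sigma_\alpha$ is a fixed realization for which Lemma 8 and Proposition 9 hold.

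**Theorem 10 (Lower bound).** Let $\sigma=\sigma_\alpha$ and $m\ge1$. Let $\mu_N$ have at most $N$ atoms and converge weak-$*$ to a measure not carried by $\{a=0\}$. Assume
$$
\lim_{T\to\infty}\sup_N|\mu_N|\{|a|>T\}=0, \tag{3}
$$
and put $L_N=1+M_\alpha(\mu_N)$. For every bounded sequence $(f_N)$ in $C^{\lceil r\rceil}(B)$ there is $c>0$ such that, for all large $N$,
$$
\|S[\mu_N]-f_N\|\ge c\,N^{-1/2}\big(NL_N^2\log^4(NL_N)\big)^{-\alpha}. \tag{4}
$$
Here $N$ may run through any infinite set of positive integers.

*Proof.* See Appendix C.2. We apply (2) on a family of parallel segments. ∎

Every discretization satisfies (3), since weak-$*$ convergence together with convergence of total variations implies tightness. Bounded $M_\alpha$ also implies (3).

## 5 Further Developments: Optimal Exponent and Stable Identifiability

The two main theorems match in the exponent.

**Corollary 11 (Optimality).** The following hold in every dimension.

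1. Let $k\ge\alpha/2$ be a positive integer and $\sigma(z)=\sigma_\alpha(z)+z^k$. For every discretization of every nontrivial null measure, there is $c>0$ such that, for all large $N$,
$$
\|S[\mu_N]\|\ge cN^{-1/2}(N\log^4N)^{-\alpha}.
$$
For each $s<\alpha$, every null measure has a discretization with output $o(N^{-1/2-s})$.
2. For $s\ge0$ and $t>(s+3)/2$, the exponent $1/2+s$ in Theorem 6 cannot be increased. This remains true if one may choose a single nontrivial null measure for each activation.
3. For each $\varepsilon>0$ there is a bounded activation for which every discretization of every nontrivial null measure eventually satisfies $\|S[\mu_N]\|\ge N^{-1/2-\varepsilon}$. The energy condition imposes no restriction in this case.

*Proof.* For part 1, note that $\sigma\in\mathcal A_{s,t}$ when $s<\alpha$ and $t>k+1/2$, so Theorem 6 gives the upper bound. By homogeneity and compactness, $\|(a\cdot x-b)^k\|\ge c|\theta|^k$. Since $\sigma_\alpha$ is bounded, bounded energy implies bounded $M_{2k}$, and hence bounded $M_\alpha$.

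The output equals the $\sigma_\alpha$-output minus a polynomial $f_N$ of degree at most $k$. Both outputs are bounded in $L^2(\nu)$, so $(f_N)$ is bounded in $C^{\lceil r\rceil}(B)$. Apply (4).

For part 2, take $k=\lfloor s/2\rfloor+1$ and choose $\alpha\in(s,2k)$ arbitrarily close to $s$.

For part 3, use $\sigma_\alpha$ and delete the atoms with $|a|>N^4$. Since $\|\Phi_\theta\|^2\le C\|\sigma_\alpha\|_2^2/|a|$, the output changes by $O(N^{-2})$. The weak-$*$ limit and (3) are unaffected, and now $L_N=O(N^{4\alpha})$. Apply (4) with $\alpha(1+8\alpha)<\min(\varepsilon,1)$. ∎

**Corollary 12 (Identifiability threshold).** Let $\lambda_N,\lambda_N'$ have at most $N$ atoms and bounded $M_\alpha$. For $\sigma=\sigma_\alpha$, the condition
$$
\|S[\lambda_N]-S[\lambda'_N]\|=o\big(N^{-1/2-\alpha}\log^{-4\alpha}N\big)
$$
implies $\lambda_N-\lambda_N'\overset{*}{\rightharpoonup}0$ on $\{a\ne0\}$. In contrast, there is no activation in $\mathcal A_{s,t}$ for which accuracy $o(N^{-1/2-s})$ implies this conclusion.

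*Proof.* If the first claim failed, a subsequence of the differences would have a weak-$*$ limit not carried by $\{a=0\}$. This contradicts Theorem 10 at width $2N$. For the second claim, apply Theorem 6 with $q=\alpha$ to a Schwartz null density, and take $\lambda_N'=0$. ∎

## 6 Discussion

### 6.1 Scope of the Upper Bound

The exponent is independent of the dimension, but we make no uniform claim about constants or about the speed of weak convergence. The atoms may leave the support of $\mu$. Equal moduli are obtained with complex phases. For real $\mu$, taking real parts and renormalizing gives the same rate with real weights of unequal modulus.

### 6.2 Scope of the Lower Bound

We determine the exponent but not the logarithmic factor. For large $s$, Corollary 11 uses a growing activation, so that the feature energy controls the hidden weights. For the bounded activation $\sigma_\alpha$, inequality (4) shows that any gain in the exponent requires polynomial growth of $M_\alpha(\mu_N)$. We do not decide whether such growth can actually produce a gain.

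## 7 Conclusion

The rate at which ghosts can be guaranteed to appear in finite networks is governed by the Sobolev order $s$ of the activation. The exponent $1/2$ of the sampling theorem is optimal for continuous activations in general. Regularity raises it to $1/2+s$ in every dimension, and integrated white noise shows that it cannot be raised further, even for the most favorable nontrivial ghost.

## Appendix A. Proofs of the Abstract Results

### A.1 Proof of the Thinning Lemma

We use Richter's theorem (Richter, 1957): the integrals of $d$ real integrable functions against a positive measure are reproduced by a positive measure with at most $d$ atoms. The atoms may be chosen in any prescribed set of full measure. This settles the case $I:=\int\|R\|_H\,dP=0$.

Otherwise, let $p=\|R\|_H+I/\|P\|_{\rm TV}$, and replace $(P,F,R)$ by $(pP/(2I),F/p,R/p)$. It now suffices to obtain error $15/\sqrt{d+1}$ when $P$ is a probability measure and $\|R\|_H\le1$. Regard $H$ as a real Hilbert space.

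Choose a finite-rank orthogonal projection $Q$ with $\int\|R-QR\|_H\,dP\le1/(2\sqrt{d+1})$. Apply Richter's theorem to $1$, $F$, $QR$ and $\|R-QR\|_H$. This makes $P$ finitely supported, at the cost of error at most $1/\sqrt{d+1}$.

Suppose $P$ has at most $n=2^i\cdot8(d+1)$ atoms, with $i\ge0$. Split and pad them to obtain a list of $2n$ points $\theta_j$, with repetitions allowed, having weights $0\le v_j\le1/n$. The map $Ty=\sum_jy_jR(\theta_j)$ satisfies $\|T\|_{\rm HS}^2\le2n$. It therefore has norm at most $4$ on a subspace $Y$ of codimension $n/8$.

Consider the nonempty polytope
$$
\Big\{v'\in[0,4/n]^{2n}:\ v'-v\in Y,\ \ \sum_jv_j'=1,\ \ \sum_j(v_j'-v_j)F(\theta_j)=0\Big\}.
$$
It is cut out of the cube by at most $n/8+d+1\le n/4$ equations. A vertex thus has at most $n/4$ coordinates in $(0,4/n)$. Since its coordinates sum to one, at most $n/4$ of them equal $4/n$. The vertex defines a probability measure with at most $n/2$ atoms, and
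$$
\|T(v'-v)\|_H\le4\big(\|v'-v\|_\infty\|v'-v\|_1\big)^{1/2}\le4\sqrt{8/n}.
$$
Iterate down to $4(d+1)$ atoms. The total error is at most $(1+4\sum_{i\ge0}2^{-i/2})/\sqrt{d+1}\le15/\sqrt{d+1}$. ∎

### A.2 Proof of the Random Embedding Lemma

We use the Gaussian case of Krahmer, Mendelson and Rauhut (2014, Theorem 3.1). Let $\mathcal T$ be a set of matrices with operator norms at most $1$ and Hilbert–Schmidt norms at most $R$. Suppose Talagrand's functional satisfies $\gamma_2(\mathcal T,\|\cdot\|_{\rm op})\le\Gamma$, with $\Gamma\ge1$. Then, for $u>0$,
$$
\mathbb P\Big\{\sup_{A\in\mathcal T}\big||Ag|^2-\|A\|_{\rm HS}^2\big|\ge C\Gamma(\Gamma+R)+u\Big\}
\le2\exp\Big(-c\min\Big\{\frac{u^2}{(\Gamma+R)^2},u\Big\}\Big). \tag{5}
$$

Let $\mathcal C=\operatorname{conv}\{\pm A_i\}$, with covering numbers $\mathcal N(\varepsilon)$ in operator norm. Each element of $\mathcal C$ is the mean of a random matrix taking the values $\pm A_i$. By symmetrization and the matrix Rademacher inequality (Tropp, 2012), an average of $k$ independent copies has expected error at most $C\sqrt{\log n/k}$. There are at most $(2n)^k$ such averages. Together with the volume bound in the span of the $A_i$, this gives
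$$
\log\mathcal N(\varepsilon)\le\min\{C\varepsilon^{-2}\log^2n,\ n\log(3/\varepsilon)\},\qquad0<\varepsilon\le1.
$$
Splitting Dudley's integral at $1/n$ shows that every subset of $\mathcal C$ admits $\Gamma=C\log^2n$.

Take $R$ to be a sufficiently large absolute multiple of $\Gamma$. Apply (5) to $\mathcal T=\{A\in\mathcal C:\|A\|_{\rm HS}\le R\}$ with $u=R^2/4$. With the stated probability, $|Ag|\ge R/2$ whenever $A\in\mathcal C$ and $\|A\|_{\rm HS}=R$. Any element of $\mathcal C$ with larger norm can be scaled down to this sphere within $\mathcal C$. Hence $\|A\|_{\rm HS}\le\max\{2|Ag|,R\}$ throughout $\mathcal C$. ∎

## Appendix B. Proofs for the Upper Bound

### B.1 Proof of the Reduction to Finitely Many Directions

**Smooth ridge functions.** We use the Fourier form of ridgelet reconstruction from Sonoda, Ishikawa and Ikeda (2026). As $\sigma$ is not a polynomial, some $\varrho\in C_c^\infty(\mathbb R\setminus\{0\})$ satisfies $\langle\widehat\sigma,\varrho/|\omega|\rangle=1$.

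Extend $g\in C^\infty[-1,1]$ to $\tilde g\in C_c^\infty(-2,2)$ by a continuous linear operator (Seeley, 1964). Let $\gamma_g(a,b)$ have Fourier transform $\widehat{\tilde g}(\omega a)\varrho(\omega)$ in $b$. Then $g\mapsto\gamma_g$ is continuous into $\mathcal S(\mathbb R^2)$, and
$$
\int\gamma_g(a,b)\sigma(au-b)\,da\,db
=\Big\langle\widehat\sigma,\ \frac{\varrho(\omega)}{2\pi}\int\widehat{\tilde g}(\omega a)e^{i\omega au}\,da\Big\rangle=\tilde g(u).
$$
For a unit vector $e$, let $\kappa_{e,g}$ be the image of $\gamma_g\,da\,db$ under $(a,b)\mapsto(ae,b)$. Since $V$ grows polynomially, there are $C,K$, independent of $e$, with
$$
S[\kappa_{e,g}](x)=g(e\cdot x),\qquad\int V\,d|\kappa_{e,g}|\le C\|g\|_{C^K}. \tag{6}
$$
Scaling the $H^s$ function $\langle\cdot\rangle^{-t}\sigma$ gives $h(\theta)\le C|a|^{-1/2}\langle\theta\rangle^C$. The singularity is integrable in the scalar variable $a$, so $\kappa_{e,g}$ is finitely directed.

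**Polynomial projections.** Let $\Pi_\ell$ be the orthogonal projection of $L^2(\nu)$ onto polynomials of degree at most $\ell$. Let $\pi_\ell$ be its univariate analogue for the weight $(1-u^2)^{(m-1)/2}$. Averaging a polynomial over the slices $B\cap\{e\cdot x=u\}$ gives a polynomial in $u$ of no larger degree. Therefore
$$
\Pi_\ell[g(e\cdot x)]=(\pi_\ell g)(e\cdot x). \tag{7}
$$
The $i$th Gegenbauer coefficient of $g$ is $O(i^{-2j}\|g\|_{C^{2j}})$ for each fixed $j$. The $C^K$ norms of the orthonormal Gegenbauer polynomials grow polynomially. Thus, for some $K'$,
$$
\|g-\pi_\ell g\|_{C^K}\le C\ell^{-1}\|g\|_{C^{K'}}. \tag{8}
$$
The polynomials of degree at most $\ell$ have a basis of ridge monomials. By (6), there is a linear map $P\mapsto\kappa[P]$ from this space to finitely directed measures, with $S[\kappa[P]]=P$ and $\int V\,d|\kappa[P]|\le C_\ell\|P\|$.

**Sampling and smoothing.** Let $0<\tau<1$, and let $\beta$ be a smooth probability density supported in $\{|y|<1-\tau\}$. Put $T_y(a,b)=(\tau a,b-a\cdot y)$. Then
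$$
\Phi_{T_y\theta}(x)=\Phi_\theta(\tau x+y),\qquad V(T_y\theta)\le\tau^{-m}V(\theta).
$$
Write $\mu=u|\mu|$, sample $\theta_j$ independently from $|\mu|$, and set
$$
\lambda_n=\frac1n\sum_{j=1}^nu(\theta_j)\int\delta_{T_y\theta_j}\,\beta(y)\,dy .
$$
This measure has finitely many weight vectors and bounded biases, so it is finitely directed. Since $\tau B+y\subset B$, its mean output is zero. The strong law gives $S[\lambda_n]\to0$ almost surely. For $\tau$ close enough to one, it also gives $\limsup_n\Delta(\lambda_n,\mu)<\varepsilon/3$. Fix such a $\tau$ and a realization.

On $B$, the $j$th smoothed neuron is
$$
\int_B\Phi_{\theta_j}(y)\beta(y-\tau x)\,dy=g_j(e_j\cdot x)
$$
for a unit vector $e_j$. Differentiating $\beta$ shows that $g_j$ is smooth and $\|g_j\|_{C^{K'}}\le C_\tau\|\Phi_{\theta_j}\|$. Define
$$
\mu'=\lambda_n-\frac1n\sum_{j=1}^nu(\theta_j)\,\kappa_{e_j,\,g_j-\pi_\ell g_j}-\kappa\big[\Pi_\ell S[\lambda_n]\big].
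$$
This measure is finitely directed, and $S[\mu']=0$ by (6) and (7).

The averages of $\|\Phi_{\theta_j}\|$ are almost surely bounded. By (6) and (8), the second term has $V$-weighted variation at most $C_\tau/\ell$, uniformly in $n$. For fixed $\ell$, that of the third term tends to zero as $n\to\infty$. Choosing first $\ell$ and then $n$ proves Proposition 4. ∎

### B.2 Proof of the Discretization on Finitely Many Planes

Let $Q_k$ be the orthogonal projection onto the span of $(e_l\cdot x)^j$, where $j<k$ and $e_l$ runs over the directions of $\mu'$. Its rank is $O(k)$. The law of $e_l\cdot x$ has bounded density. For $|\mu'|$-almost every $\theta$, Jackson's inequality and the density of polynomials in $H^s(-1,1)$ therefore give
$$
k^s\|\Phi_\theta-Q_k\Phi_\theta\|\le Ch(\theta),\qquad k^s\|\Phi_\theta-Q_k\Phi_\theta\|\to0. \tag{9}
$$

Write $\mu'=u|\mu'|$. Let $\mu_i'$ be its restriction to $\{2^i\le V<2^{i+1}\}$, and put $k_i=\lfloor4^{-i}k\rfloor$. If $k_i=0$, set $\lambda_{k,i}=0$. Otherwise apply Lemma 2 on this shell with
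$$
P=|\mu_i'|,\qquad R=u(\Phi-Q_{k_i}\Phi),\qquad F=(V,\ u\varphi_1,\dots,u\varphi_{k_i},\ uQ_{k_i}\Phi),
$$
and set $\lambda_{k,i}=uP'$. The real dimension of $F$ is comparable to $k_i$.

Put $\lambda_k=\sum_i\lambda_{k,i}$. Its atoms satisfy $\sum_jV(\theta_j)\le C\sum_i2^ik_i\le Ck$. The $V$-weighted variation does not increase on any shell. On each fixed shell, each fixed $\varphi_j$ is eventually integrated exactly. Hence $\Delta(\lambda_k,\mu')\to0$.

By Lemma 2 and (9), the quantity $k^{1/2+s}\|S[\lambda_{k,i}-\mu_i']\|$ tends to zero for each $i$. It is bounded by
$$
C4^{i(1/2+s)}\int h\,d|\mu_i'|\le C\int V^{1+2s}h\,d|\mu_i'| .
$$
This also holds when $k_i=0$, because then $k<4^i$ and $\|\Phi_\theta\|\le Ch(\theta)$. The bound is summable in $i$, so dominated convergence proves Proposition 5. ∎

### B.3 Proof of the Upper Bound Theorem

For each $i$, apply Proposition 4 with $\varepsilon=1/i$. Then apply Proposition 5 with $k=\lfloor\varepsilon_iN\rfloor$, where $\varepsilon_i>0$ is small enough that $\sum_jV(\theta_j)\le N/i$. Letting $i$ grow sufficiently slowly with $N$ gives $\lambda_N=\sum_{j\le n}c_j\delta_{\theta_j}$, with distinct atoms, such that
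$$
n\le\sum_jV(\theta_j)=o(N),\qquad\Delta(\lambda_N,\mu)\to0,\qquad\|S[\lambda_N]\|=o(N^{-1/2-s}).
$$
Multiply by a factor tending to one so that $\sum_j|c_j|=1-(2n+2)/N$.

For $k\ge2$, every complex number of modulus at most $k$ is a sum of $k$ unimodular numbers. Split $c_j$ into $\lfloor N|c_j|\rfloor+2$ terms of modulus $1/N$. Between $2$ and $2n+2$ of the $N$ terms remain unused. Place them at $\theta=0$, with phases summing to zero.

The measure is unchanged. The average of $V$ over the $N$ listed points is at most
$$
\int V\,d|\lambda_N|+\frac2N\sum_jV(\theta_j)+\frac{2n+2}NV(0)=\int V\,d|\mu|+o(1).
$$
Finally, move the listed points slightly so that they are distinct. The total variation becomes exactly one. By continuity of $\Phi$, $V$ and the $\varphi_i$, sufficiently small moves preserve the output estimate and give $\Delta(\mu_N,\mu)\to0$. ∎

## Appendix C. Proofs for the Lower Bound

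### C.1 Proof of the Stability Inequality

Throughout, $\Omega$ is large and $\|\cdot\|_2$ refers to Lebesgue measure.

Let $\beta_0>0$ be a Hölder exponent of $\sigma_\alpha$, chosen depending only on $\alpha$, and put $C_0=r/\beta_0$. Move every atom with $|a|<\Omega^{-C_0}$ to $(0,b)$. This changes the output on $[-1,1]$ by at most $C\Omega^{-r}\|\mu\|_{\rm TV}$. It does not increase $M_\alpha$ or change $\int\Psi\,d\mu$. We may therefore assume that every atom has $a=0$ or $|a|\ge\Omega^{-C_0}$.

Fix a smooth probability density $\phi$ supported in $[-1,1]$, and put $\phi_\Omega=\Omega\phi(\Omega\,\cdot)$. Fix $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac14,\frac14]$. Define
$$
K_\theta(x,z)=|a|^{r-1}\zeta(x)\chi(z)\,\phi_\Omega\Big(x-\frac{z+b}a\Big),\qquad K_{(0,b)}=0,\qquad K_\mu=\int K_\theta\,d\mu .
$$
As an integral operator,
$$
K_\theta v=|a|^r\zeta\cdot\big(\phi_\Omega*[(\chi v)(a\,\cdot-b)]\big),\qquad\text{so}\qquad\|K_\theta\|_{\rm op}\le|a|^\alpha. \tag{10}
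$$

**Step 1: the output controls $K_\mu W$.** Put $\Lambda=|D|^r\phi_\Omega$. The kernel of $|D|^r$ is homogeneous of degree $-1-r$ away from zero. Consequently $\|\Lambda\|_1\le C\Omega^r$ and $\int\Lambda=0$. Also $|\Lambda(x)|\le C|x|^{-1-r}$ for $|x|\ge\frac14$, uniformly in $\Omega$.

Since $|D|^r\sigma_\alpha=\chi W-w$, for $a\neq0$ we have
$$
K_\theta W=\zeta\cdot(\Lambda*\Phi_\theta)+|a|^r\zeta\cdot\big(\phi_\Omega*[w(a\,\cdot-b)]\big).
$$
The last term has $L^2$ norm at most $|a|^\alpha\|w\|_2$. For $a=0$, both $K_\theta W$ and $\Lambda*\Phi_\theta$ vanish.

Choose $\zeta_1\in C_c^\infty(-1,1)$ equal to one on $[-\frac34,\frac34]$, and write
$$
S[\mu]=\zeta_1(S[\mu]-f)+\zeta_1f+(1-\zeta_1)S[\mu].
$$
Convolve with $\Lambda$ and multiply by $\zeta$. Estimate the first term by Young's inequality and the second by the $H^r$ norm of $\zeta_1f$. For the third, use the tail bound on $\Lambda$ and $\|S[\mu]\|_\infty\le C\|\mu\|_{\rm TV}$. We obtain
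$$
\|K_\mu W\|_2\le C\big(\Omega^r\|S[\mu]-f\|+\|f\|_{C^{\lceil r\rceil}}+M_\alpha(\mu)\big). \tag{11}
$$

**Step 2: $K_\mu W$ controls the kernel.** For a kernel with Hermite coefficients $K_{ij}$, put
$$
\|K\|_*=\sum_{i,j}(1+j)|K_{ij}| .
$$
This norm dominates $\|K\|_2$ and is bounded by a Schwartz seminorm. Almost surely $|g_j|\le C_W(1+j)$ for all $j$, and then $\|KW\|_2\le C_W\|K\|_*$.

Let $\tilde K_\theta=\langle a\rangle^{-\alpha}K_\theta$, with $|a|\ge\Omega^{-C_0}$. Its scalar prefactor is at most $|a|^{-1/2}$, and each derivative in $(x,z)$ costs at most a power of $\Omega$. On its support, $|b|\le|z|+|a|$. Because $\chi$ absorbs powers of $z$, each fixed Schwartz seminorm of $\tilde K_\theta$ is at most
$$
C\Omega^C\min\{|a|^{-1/2},\ \langle a\rangle/\langle b\rangle\}.
$$
Thus $\|\tilde K_\theta\|_*\le1$ outside a box $|a|,|b|\le\Omega^{C_1}$.

Inside the box, the first $\theta$-derivatives of $\tilde K_\theta$ have $\|\cdot\|_*$-norm at most $\Omega^C$. A grid of polynomial size on each of the two parameter rectangles therefore gives a $\frac12$-net in this norm. Moreover, the Hermite coefficients are at most $C\Omega^C(1+i+j)^{-4}$. Truncation to $i,j<\Omega^{C_2}$ thus costs at most $\frac12$, for a suitable $C_2$, and does not increase the operator norm.

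By (10), after padding with zeros, we have $n$ deterministic real $n\times n$ matrices of operator norm at most one, with $\Omega\le n\le\Omega^C$. Each $\tilde K_\theta$ is within $\|\cdot\|_*$-distance one of some member. If $\mu$ is real and $M_\alpha(\mu)\le1$, then $K_\mu$ is within distance one of their absolutely convex hull.

Apply Lemma 3 with $g=(g_0,\dots,g_{n-1})$. The failure probabilities are summable over dyadic $\Omega$. Use Borel–Cantelli, homogeneity, and the decomposition of $\mu$ into real and imaginary parts. Almost surely, for all large dyadic $\Omega$ and simultaneously for all $\mu$ under consideration,
$$
\|K_\mu\|_2\le4\|K_\mu W\|_2+CM_\alpha(\mu)\log^2\Omega. \tag{12}
$$
This event does not depend on $\Psi$.

**Step 3: the kernel controls a sparse measure.** Put $k_\theta=(\eta/\chi)K_\theta$ and $k_\mu=\int k_\theta\,d\mu$. Then $\|k_\mu\|_2\le C\|K_\mu\|_2$.

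For $a\ne0$, the function $k_\theta$ is the average, against $\phi_\Omega(y)\,dy$, of the line measures
$$
\ell_y:\ v\longmapsto|a|^r\int(\eta v)(x,ax-b-ay)\,dx .
$$
These lines have unit tangent $e_a=(1,a)/\langle a\rangle$. Two integrations by parts in arclength give, uniformly in $a,b,y$,
$$
|\widehat{\ell_y}(\Xi)|\le C|a|^r\langle a\rangle^{-1}\langle\Xi\cdot e_a\rangle^{-2},\qquad\Xi\in\mathbb R^2 .
$$

We select slopes with the multiplier $\mathfrak m(\xi,\omega)=\psi(-\xi/\omega)$, extended by zero at $\omega=0$. It is even, homogeneous of degree zero, and smooth on the unit circle. It equals $\psi(a)$ on $e_a^\perp\setminus\{0\}$. Hence
$$
|\mathfrak m(\Xi)-\psi(a)|\le C\frac{|\Xi\cdot e_a|}{|\Xi|}.
$$
Since
$$
\iint\frac{u^2}{u^2+v^2}\langle u\rangle^{-4}\,dv\,du=\pi\int|u|\langle u\rangle^{-4}\,du<\infty,
$$
Plancherel's theorem and averaging in $y$ give $\|\mathfrak m(D)k_\theta-\psi(a)k_\theta\|_2\le C\langle a\rangle^\alpha$. Summing over the atoms yields
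$$
\|k_{\psi\mu}\|_2\le C\big(\|K_\mu\|_2+M_\alpha(\mu)\big).
$$

For each $z$, the function $k_{\psi\mu}(\cdot,z)$ is supported in at most $N$ intervals of length $2/\Omega$. The variable $z$ is confined to a bounded set by $\eta$. The support of $k_{\psi\mu}$ thus has area at most $CN/\Omega$.

Finally, $\eta$ is Lipschitz and $\psi$ has compact support, so the representation by line measures gives
$$
\iint k_{\psi\mu}\,dx\,dz=\int\Psi\,d\mu+O(\Omega^{-1}\|\mu\|_{\rm TV}).
$$
Cauchy–Schwarz now yields
$$
\Big|\int\Psi\,d\mu\Big|\le C\sqrt{N/\Omega}\,\big(\|K_\mu\|_2+M_\alpha(\mu)\big). \tag{13}
$$
Combining (11), (12) and (13) proves (2). ∎

### C.2 Proof of the Lower Bound Theorem

Let $\mu$ be the weak-$*$ limit, and let $\mu^\times\ne0$ be its restriction to $\{a\ne0\}$. For $|e|=\frac12$ and $|y|\le\frac12$, put
$$
p_{e,y}(a,b)=(a\cdot e,\ b-a\cdot y).
$$
The restriction $u\mapsto S[\mu_N](y+ue)$, $|u|\le1$, is the univariate network with measure $(p_{e,y})_*\mu_N$. This measure has at most $N$ atoms, and its moment $M_\alpha$ is at most $L_N$.

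The Fourier transform of $(p_{e,0})_*\mu^\times$ at $(\xi,\omega)$ is $\widehat{\mu^\times}(\xi e,\omega)$. This image measure is therefore nonzero for a nonempty open set of $e$. By Fubini's theorem, $|\mu^\times|\{a\cdot e=0\}=0$ for almost every $e$. Hence we can fix $e$ such that $(p_{e,0})_*\mu$ is nonzero on $\{a\ne0\}$.

Some product $\psi(a)|a|^r\eta_2(-b)$, with $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\eta_2\in C_c^\infty(\mathbb R)$, has nonzero integral against this measure. In (1), take $\eta(x,z)=\eta_1(x)\eta_2(z)$, where $\eta_1$ is a sufficiently narrow smooth probability density at zero. Then $\int\Psi\circ p_{e,0}\,d\mu\ne0$. By dominated convergence, there are $\delta>0$ and $0<y_0\le\frac12$ with
$$
\Big|\int\Psi\circ p_{e,y}\,d\mu\Big|\ge2\delta\qquad(|y|\le y_0).
$$
The integrand is bounded and continuous, and it has compact support on each set $\{|a|\le T\}$. By (3), its integrals against $\mu_N$ converge to its integral against $\mu$.

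Let $\Omega_N$ be the least dyadic number exceeding $C_3NL_N^2\log^4(NL_N)$. For fixed $C_3$ and large $N$, we have $\log\Omega_N\le3\log(NL_N)$. Choose $C_3$ so large that the last two terms in (2) eventually contribute at most $\delta$, uniformly in $y$. Then, for every $|y|\le y_0$,
$$
\liminf_NN\Omega_N^{2\alpha}\int_{-1}^1\big|(S[\mu_N]-f_N)(y+ue)\big|^2\,du\ge c\delta^2 .
$$
Integrate over $|y|\le y_0$ and apply Fatou's lemma. The resulting double integral is at most $2\int_B|S[\mu_N]-f_N|^2\,dx$. Therefore
$$
\liminf_NN^{1/2}\Omega_N^\alpha\,\|S[\mu_N]-f_N\|>0,
$$
which is (4). ∎
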